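# The Query Exponents of Flat Label-Invariant Properties in the Huge Object Model, With and Without Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Huge Object model, a tester samples $n$-bit strings from an unknown distribution and pays for each bit it reads. We consider all label-invariant properties that are *flat*, meaning that the nonzero probabilities of their members lie within a constant factor of $1/m$. Their complexity turns out to be governed by one parameter, the number $d$ of distinct probability levels that members can have in the limit.

Suppose that $d$ is finite, $k=2d+1$, the distance parameter is a small enough constant, and $m^{\Omega(1)}\le n\le m/\log^k m$. We prove that the sample complexity is $\Theta(m^{1-1/k})$, the query complexity is $\Theta(m^{1-1/k}n^{1/k})$, and the non-adaptive query complexity is $\min\{m,\,m^{1-1/k}n\}$ up to a factor $m^{o(1)}$. The lower bounds hold for infinitely many $m$ in general, and for all large $m$ in the cases of uniformity and of multisets with bounded multiplicities.

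For uniformity over $m$ strings ($k=3$), this answers a question of Canonne, Sen, and Yang (ITCS 2025). It also shows that the better of their tester and that of Goldreich and Ron (TheoretiCS, 2023) is essentially optimal among non-adaptive testers, while adaptivity can save a polynomial factor.

**Keywords and phrases** Distribution testing, Huge Object model, Label-invariant properties, Adaptivity, Lower bounds

## 1 Introduction

The Distribution over Huge Objects (DoHO) model of Goldreich and Ron [9] concerns distributions whose samples are too long to read. A tester receives independent samples from a distribution $D$ over $\{0,1\}^n$ and queries individual bits of them. It must accept if $D$ has a given property, and reject if $D$ is $\varepsilon$-far from the property in Earth Mover distance. Goldreich and Ron single out as a key challenge the relation between the sample and query complexities of label-invariant properties [9, Open Problem 1.5].

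The basic example is the property $\Pi_m$ of being uniform over some $m$ strings. One can test it by reading a few bits of many samples, with $\widetilde O(m)$ queries [9]. One can also read $O(m^{2/3})$ samples in full, with $O(m^{2/3}n)$ queries, as shown by Canonne, Sen, and Yang [5]. The latter authors proved a tight lower bound for testing *$m$-grainedness*, that is, whether $D$ is induced by a multiset of size $m$. They deduced that $\Pi_m$ requires $\Omega(m/\log m)$ queries when $m\le n$, and asked what happens for larger $m$, especially for $n\ll m\ll n^3$.

Both testers are non-adaptive, and both strategies apply to many other properties. We ask whether anything lies between them, and whether adaptivity is needed to reach it.

### Flat properties

▶ **Definition 1.1.** A *flat property* is a family $\mathcal P=(\mathcal P_m)$, indexed by infinitely many integers $m$, of nonempty sets of unordered probability vectors. All entries of vectors in $\mathcal P_m$ lie in $[\frac1{\kappa m},\frac\kappa m]$, for a constant $\kappa\ge1$. A distribution belongs to $\mathcal P_m$ if its list of nonzero probabilities does.

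The *profile* $\nu_D$ is the law of $mD(x)$ for $x\sim D$. A *$d$-level sequence* is a sequence of members $D^*_m\in\mathcal P_m$, with $m\to\infty$, whose profiles converge weakly to a measure with at least $d$ points in its support. The *number of levels* of $\mathcal P$ is the supremum of those $d$ for which such a sequence exists.

By compactness, every flat property has at least one level. Our main result covers all of them.

▶ **Theorem 1.2.** *Let $\mathcal P$ be a flat property with $d<\infty$ levels, and let $k=2d+1$. Fix $\alpha>0$ and a sufficiently small $\varepsilon>0$. For $m^\alpha\le n\le m/\log^km$, $\varepsilon$-testing $\mathcal P_m$ in the DoHO model has*

1. *sample complexity $\Theta(m^{1-1/k})$;*
2. *query complexity $\Theta(m^{1-1/k}n^{1/k})$;*
3. *non-adaptive query complexity $\min\{m,\,m^{1-1/k}n\}\cdot m^{\pm o(1)}$.*

*The upper bounds hold for all large $m$. The lower bounds hold for all large $m$ in any fixed $d$-level sequence, on which the threshold for $\varepsilon$ may depend.*

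*If $\mathcal P$ has infinitely many levels, then for every $\gamma>0$ there is an $\varepsilon>0$ for which $m^{1-\gamma}$ samples are necessary, for infinitely many $m$ and all $n\ge100\log m$.*

For fixed $d$, the distributions induced by multisets of size $m$ with multiplicities at most $d$ form a flat property with $d$ levels. It has a $d$-level sequence containing every large $m$. These properties interpolate between the two studied in [5], uniformity and grainedness.

For $d=1$, the query complexity of $\Pi_m$ in the stated range is $\Theta(m^{2/3}n^{1/3})$. At $m=n^3$ this is $\Theta(n^{7/3})$, whereas non-adaptive testers need $n^{3-o(1)}$ queries. Regarding the challenge of [9], every flat property with finitely many levels has a polynomial gap between its sample and query complexities.

### Lower and upper bounds

Theorem 1.2 follows from three results that hold for a wider range of $n$. Throughout, $k=2d+1$.

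▶ **Theorem 1.3.** *Fix a $d$-level sequence of a flat property $\mathcal P$. There are $\varepsilon_0,C>0$ such that, for all large $m$ in the sequence and all $n\ge100\log m$, every non-adaptive $\varepsilon_0$-tester for $\mathcal P_m$ makes at least*
$$\min\{m,\,m^{1-1/k}n\}\cdot2^{-C\sqrt{\log m\log\log m}}$$
*queries.*

Let $r$ be the least positive integer with $\lfloor n/r\rfloor^r\ge m^3$. Then $r\le\lceil\log m\rceil$ if $n\ge100\log m$, and $r=O(1)$ if $n\ge m^{\Omega(1)}$.

▶ **Theorem 1.4.** *Fix a $d$-level sequence of a flat property $\mathcal P$. There are $\varepsilon_0,c>0$ such that, for all large $m$ in the sequence and all $n\ge100\log m$, every $\varepsilon_0$-tester for $\mathcal P_m$ with $s\le cm/\log m$ samples makes at least $c\,(n/r)(m/s)^{2d}$ queries.*

▶ **Theorem 1.5.** *Let $\mathcal P$ be a flat property with $d<\infty$ levels, and fix $\varepsilon\in(0,1)$. There is a constant $C$ such that, for large $m$, $n\ge C\log m$ and $Cm^{1-1/k}\le s\le m/C$, the property $\mathcal P_m$ can be $\varepsilon$-tested with $O(s)$ samples and $O(s+n(m/s)^{2d})$ queries.*

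We make no claim about running time, since $\mathcal P$ is arbitrary.

### 1.1 Overview of our techniques

**Hard instances.** We arrange the atoms of a member of $\mathcal P_m$ into clusters of nearly identical strings. It is cheap to learn that two samples come from the same cluster, but expensive to learn whether they are equal. The no-instances also put constant mass on uniformly random strings, which makes them far from every flat distribution.

We must therefore match two kinds of statistics jointly: logarithmically many moments of a cluster's total weight, and the collision pattern of up to $2d$ of its samples. The yes-instances may only use weights that the property provides. The key observation is that these statistics are *affine* in the power sums of orders $d+1,\dots,2d$. We build gadgets that move those power sums in any direction while fixing the lower ones. The gadgets absorb the signs of an extrapolation formula, so every cluster with forbidden weights ends up on the no side.

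**Embedding the clusters.** Against non-adaptive testers, we secret-share the identity of each atom among a few random coordinates. A sample of which only a small fraction is read then reveals nothing beyond its cluster. The tester must read a large part of $k$ samples from one cluster, without knowing in advance which samples these are.

An adaptive tester can find such samples first. Against it, we add heavy decoy clusters, so that almost every cluster it inspects is uninformative.

**The tester.** We hash each sample block by block and discard it at the first failure. This restricts attention to a small random part of the domain, at a constant expected cost per sample. We read the survivors in full and estimate $k$ moments from them. The surviving part may miss heavy clusters, but those can be rearranged at little cost in Earth Mover distance.

### 1.2 Related work

The closest works are [9] and [5]. Hiding multiplicities in nearly identical strings goes back to [9]. Lemma 2.1 is a variant, with explicit nodes, of the rounded Chebyshev construction of [5]. Moment matching was developed in [10, 12, 13]. The sample exponent in Theorem 1.2 is the one suggested by that theory, and our contribution lies mainly in the query bounds.

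For $d=1$, our estimator is related to the generalized uniformity testers of [3, 7]. Masking light elements by heavy ones is familiar from closeness testing [4, 12]. Geometric subsampling by hashing goes back to [8], and XOR secret sharing is standard.

Adaptivity gaps in the DoHO model are known for specially constructed properties [1, 6]. For support size, a gap logarithmic in $1/\varepsilon$ was shown in [2].

### 1.3 Preliminaries

Logarithms are in base 2. Distances between strings are relative Hamming distances. The Earth Mover distance $\mathsf d_{\mathsf{EM}}(D,Q)$ is the least expected distance under a coupling of $D$ and $Q$; it is at most $\mathsf d_{\mathsf{TV}}(D,Q)$.

An *$\varepsilon$-tester* accepts members of the property, and rejects distributions at distance more than $\varepsilon$ from all members, each with probability at least $2/3$. It is *non-adaptive* if its queries depend only on its coins. For a tester with $s$ samples and $q$ queries, we may assume $s\le q\le sn$. The *weight* of a string $x$ is $w(x)=mD(x)$. We write $\nu(f)=\int f\,d\nu$.

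▶ **Fact 1.6** (Standard Poisson facts).

1. *The total variation distance between $\bigotimes_i\mathrm{Poi}(x_i)$ and $\bigotimes_i\mathrm{Poi}(y_i)$ is at most $(\sum_i(x_i-y_i)^2/y_i)^{1/2}$.*
2. *Two Poisson processes can be coupled to agree, except with probability at most the $\ell_1$ distance between their intensities.*
3. *If $S$ is the sum of $f\ge0$ over a Poisson process of intensity $\mu$, then $\mathbb ES=\mu(f)$, $\operatorname{Var}S=\mu(f^2)$ and $\mathbb Ee^S=\exp\mu(e^f-1)$.*

▶ **Fact 1.7** (Roos [11]; see also [12]). *Consider independent random vectors, the $x$-th of which equals the $j$-th unit vector with probability $p_{x,j}$ and is zero otherwise. Their sum is within total variation distance $O\big(\sum_j\sum_xp_{x,j}^2/\sum_xp_{x,j}\big)$ of the product Poisson law with the same mean. The implied constant is absolute.*

▶ **Fact 1.8** ([9, Theorem 2.2]). *Suppose that a property is closed under applying maps $\{0,1\}^n\to\{0,1\}^n$ and is $(\varepsilon/2)$-testable in total variation distance with $s$ samples. Then it is $\varepsilon$-testable in the DoHO model with $\widetilde O(s/\varepsilon)$ queries. The tester reads all samples on one random set of coordinates.*

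**Organization.** Section 2 constructs the hard instances, and Section 3 derives the two lower bounds. Section 4 gives the tester and proves Theorem 1.2. Section 5 lists open problems.

## 2 The hard instances

Fix a $d$-level sequence, and distinct points $a_1,\dots,a_d$ in the support of its limit profile. Constants may depend on these data and on $\kappa$, but not on $m$ or $n$. Let $L=\lceil k\log m\rceil$.

A *cluster* $X$ is a nonempty finite list of atoms with positive weights. We write $|X|$ for its number of atoms and $W$ for its total weight. Put
$$v(w)=(w,w^2,\dots,w^{2d}),\qquad p(X)=(p_1,\dots,p_{2d})=\sum_{x\in X}v(w_x).$$
Let $\mathcal F$ be the span of the monomials $p_1^i\,p_{j_1}\cdots p_{j_l}$ with $j_1+\dots+j_l\le2d$ and $1\le i+j_1+\dots+j_l\le L$.

Let $U\subset\mathbb R^{2d}$ consist of the vectors whose first $d$ coordinates vanish. Each of the monomials has at most one factor $p_j$ with $j>d$. Writing $\partial_y$ for the directional derivative, we therefore have
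$$F(p+y)=F(p)+\partial_yF(p)\qquad(F\in\mathcal F,\ y\in U).\tag{1}$$

### 2.1 Construction of $\mu_{\mathsf{yes}}$ and $\mu_{\mathsf{no}}$

▶ **Lemma 2.1.** *For every integer $N\ge1$ there are a constant $C=C(N,k)$ and reals $\tau(t)$, indexed by the integers $N\le t\le CL^2$, such that $\sum_t\tau(t)f(t)=f(0)$ for all polynomials $f$ of degree at most $L$, and*
$$\sum_t|\tau(t)|\,t^ke^{t/(2L)}\le C.$$

**Proof.** Fix a set $E$ of $k$ positive integers that are not squares. Take as nodes $N+j^2$ for $0\le j\le L$, and $N+e$ for $e\in E$. At a node $t$, let $\tau(t)=\prod_{t'\ne t}t'/(t'-t)$ be the Lagrange coefficient for evaluation at $0$. Set $\tau=0$ elsewhere. This gives the identity.

For $1\le j\le L$, with $i$ ranging over $\{0,\dots,L\}\setminus\{j\}$,
$$\prod_i(N+i^2)=O\big((L!)^2/j^2\big),\qquad\prod_i|i^2-j^2|=\tfrac12(L-j)!\,(L+j)!.$$
Moreover,
$$\frac{(L!)^2}{(L-j)!\,(L+j)!}=\prod_{i=1}^j\Big(1-\frac{2i-1}{L+i}\Big)\le e^{-j^2/(2L)}.$$
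The nodes from $E$ contribute a factor $O(j^{-2k})$. Hence $|\tau(N+j^2)|=O(j^{-2k-2}e^{-j^2/(2L)})$.

At each of the remaining $k+1$ nodes, the factor coming from $N+i^2$ is $1+O(i^{-2})$, so $\tau=O(1)$ there. The bound follows because $\sum_jj^{-2}$ converges. ◀

For $b\in\mathbb R^d$, write $v_b=\sum_iv(b_i)$.

▶ **Lemma 2.2.** *There are constants $N,\eta,C$ with the following property. Whenever $\|b-a\|_\infty\le\eta$, there are clusters $G_1,\dots,G_{2d}$, each with at most $dN+1$ atoms of weight at most $C$, such that $y_j:=p(G_j)-Nv_b$ lies in $U$. Furthermore, every $y\in U$ equals $\sum_jc_jy_j$ for some $0\le c_j\le C\|y\|$.*

**Proof.** The $2d$ vectors $v(a_i),v'(a_i)$ are linearly independent. Otherwise, a nonzero polynomial of degree at most $2d$ would vanish at $0$ and vanish doubly at each $a_i$.

The matrix $(ja_i^{j-1})_{i,j\le d}$ is invertible. By the implicit function theorem, there is a smooth map $b'(u,b)$, defined near $(u,b)=(\mathbf1,a)$, with $b'(\mathbf1,b)=b$ and
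$$h(u,b):=\sum_iu_i\,v(b'_i(u,b))-v_b\in U.$$
At $(\mathbf1,a)$, the derivative $\partial h/\partial u_i$ equals $v(a_i)$ plus a combination of the $v'(a_j)$. These $d$ derivatives are therefore independent, and form a basis of $U$.

As $N\to\infty$ and $b\to a$, the $2d$ vectors $Nh(\mathbf1\pm e_i/N,b)$ converge to this basis and its negative. For a large fixed $N$ and a small $\eta$, their convex hull thus contains a fixed ball around the origin of $U$. For each $u=\mathbf1\pm e_i/N$, take the cluster with $Nu_j$ atoms of weight $b'_j(u,b)$, for $j\in[d]$. ◀

We shrink $\eta$ so that the intervals $[a_i-\eta,a_i+\eta]$ are disjoint and positive.

▶ **Lemma 2.3.** *Whenever $\|b-a\|_\infty\le\eta$, there are finitely supported nonnegative measures $\mu^b_{\mathsf{yes}},\mu^b_{\mathsf{no}}$ on clusters such that, for a constant $C$:*

1. *all weights are at most $C$, and under $\mu^b_{\mathsf{yes}}$ they lie in $\{b_1,\dots,b_d\}$;*
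2. *$|X|\le CL^2$ on the supports, and $\int|X|^ke^{|X|/(CL)}\,d(\mu^b_{\mathsf{yes}}+\mu^b_{\mathsf{no}})\le C$;*
3. *for every $F\in\mathcal F$,*
$$\int F(p(X))\,d\mu^b_{\mathsf{yes}}-\int F(p(X))\,d\mu^b_{\mathsf{no}}=\frac{\partial F}{\partial p_1}(0).$$

**Proof.** The matrix $(b_i^j)_{i,j\le d}$ has bounded inverse. So we can write $(1,0,\dots,0)=\sum_i\gamma_iv(b_i)+y$, with $y\in U$ and with $\gamma_i$ and $y$ bounded. Take $N$ from Lemma 2.2 and $\tau$ from Lemma 2.1.

Since $F(0)=0$, both $F(tv(b_i))/t$ and $\partial_yF(tv_b)$ are polynomials in $t$ of degree at most $L$. Extrapolating them to $t=0$ gives
$$\frac{\partial F}{\partial p_1}(0)=\sum_{i,t}\frac{\gamma_i\tau(t)}tF(tv(b_i))+\sum_t\tau(t)\,\partial_yF(tv_b).$$
By Lemma 2.2, $-\tau(t)y=\sum_jc_{t,j}y_j$ with $0\le c_{t,j}=O(|\tau(t)|)$. Using (1), we obtain
$$\frac{\partial F}{\partial p_1}(0)=\sum_{i,t}\frac{\gamma_i\tau(t)}tF(tv(b_i))+\sum_{t,j}c_{t,j}\big(F(tv_b)-F(tv_b+y_j)\big).\tag{2}$$

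Each argument of $F$ on the right is $p(X)$ for a cluster with at most $dt+1$ atoms:

- $tv(b_i)$ comes from $t$ atoms of weight $b_i$;
- $tv_b$ comes from $t$ atoms of each weight $b_i$;
- $tv_b+y_j$ comes from $G_j$ together with $t-N$ atoms of each weight $b_i$.

Let $\mu^b_{\mathsf{yes}}$ collect the terms of (2) with positive coefficients, and let $\mu^b_{\mathsf{no}}$ collect the others, with signs reversed. Clusters of the third kind never have a positive coefficient, which gives item 1. Item 2 follows from Lemma 2.1. ◀

### 2.2 What the samples of a cluster reveal

Let each atom of weight $w$ independently emit $\mathrm{Poi}(\lambda_0w)$ *coarse* samples and $\mathrm{Poi}(\lambda_1w)$ *fine* samples. The *view* of a cluster is the triple $(i,j,\pi)$. Here $i$ and $j$ count its coarse and fine samples, and $\pi$ partitions the fine samples, numbered in random order, according to their atoms. We ignore the empty view.

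Let $I_{\mathsf{yes}}$ and $I_{\mathsf{no}}$ be the measures on views induced by $\mu^b_{\mathsf{yes}}$ and $\mu^b_{\mathsf{no}}$. To $I_{\mathsf{no}}$ we add mass $\lambda_0$ on the view consisting of one coarse sample, and mass $\lambda_1$ on the view consisting of one fine sample. These additions will account for the uniformly random strings.

▶ **Lemma 2.4.** *There is a constant $c>0$ such that the following hold, uniformly in $b$, if $\lambda_0+\lambda_1\le c/L$.*

1. *On the views with $j\le2d$, the $\ell_1$ distance between $I_{\mathsf{yes}}$ and $I_{\mathsf{no}}$ is $O(m^{-k})$.*
2. *For each $j\ge k$, both measures give mass $O(\lambda_1^k4^{-j})$ to the views with $j$ fine samples.*

**Proof.** Let $\mu=\mu^b_{\mathsf{yes}}+\mu^b_{\mathsf{no}}$. Lemma 2.3 and the inequality $x^l\le l!\,e^x$ give, for a constant $C$,
$$\int W^h\,d\mu\le C(CL)^{h-k}(h-k)!\qquad(h\ge k).\tag{3}$$
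We take $c=1/(4C)$. A given cluster has view $(i,j,\pi)$ with probability
$$e^{-(\lambda_0+\lambda_1)W}\,\frac{(\lambda_0W)^i}{i!}\,\frac{\lambda_1^j}{j!}\,S_\pi.$$
Here $S_\pi$ sums, over all injective assignments of atoms to the blocks of $\pi$, the product of the weights raised to the block sizes. We have $\sum_\pi S_\pi=W^j$. By Möbius inversion, $S_\pi$ is a fixed linear combination of products $p_{j_1}\cdots p_{j_l}$ with $j_1+\dots+j_l=j$.

Suppose that $j\le2d$, and expand the exponential. The terms of degree at most $L$ in the weights belong to $\mathcal F$. By item 3 of Lemma 2.3 they cancel between the two sides, the degree-one terms being cancelled by the masses added to $I_{\mathsf{no}}$. By (3), the remaining terms contribute in total at most
$$\sum_{h>L}\frac{(2\lambda_0+2\lambda_1)^h}{h!}\int W^h\,d\mu=O(2^{-L})=O(m^{-k}).$$
For item 2, the mass is at most $\int(\lambda_1W)^j/j!\,d\mu$, and (3) applies again. ◀

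### 2.3 From clusters to distributions

The yes-instances must be exact relabelings of $D^*=D^*_m$, whose weights need not repeat exactly. We handle this next.

Round each weight of $D^*$ to the nearest multiple of $m^{-1/2}$. A *class* is the set of all atoms with a given rounded weight. There are $O(\sqrt m)$ classes. Let *pool $i$* be the union of the classes of size at least $\theta\sqrt m$ whose weight is within $\eta$ of $a_i$.

Since $a_i$ is in the support of the limit profile, we can fix $\theta>0$ so that every pool has at least $\theta m$ atoms for large $m$. From now on $b$ is random: $b_i$ is the rounded weight of a uniform atom of pool $i$.

An *embedded cluster* is a cluster in which each atom has an offset in $\{0,1\}^n$. We *place* it by XORing all offsets with one uniform string, its *center*. Let $m^{-0.4}\le\lambda\le1/\log m$. Suppose that for each $b$ we have finite measures $\bar\mu^b_{\mathsf{yes}},\bar\mu^b_{\mathsf{no}}$ on embedded clusters that satisfy the following conditions, for a constant $C_0$.

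- **(E1)** All weights are at most $C_0$, and under $\bar\mu^b_{\mathsf{yes}}$ they lie in $\{b_1,\dots,b_d\}$. Given the weights, any two offsets in a cluster coincide with probability at most $m^{-3}$.
- **(E2)** $\int W\,d\bar\mu^b_{\mathsf{yes}}=1+\int W\,d\bar\mu^b_{\mathsf{no}}$.
- **(E3)** Under both measures, $\int(e^{\lambda|X|/C_0}-1)\le C_0\lambda$.

Condition (E3) implies $\int|X|\le C_0^2$ and $\int|X|^2\le2C_0^3/\lambda$.

Fix a constant $0<\beta\le\theta/(2C_0^2)$. The *yes-experiment* and the *no-experiment* each build a random measure on $\{0,1\}^n$ from the following independent parts.

- **Clusters.** Draw a Poisson process of intensity $\beta m\,\mathbb E_b\bar\mu^b_{\mathsf{yes}}$ or $\beta m\,\mathbb E_b\bar\mu^b_{\mathsf{no}}$, respectively, and place its clusters independently.
- **Background.** The *usage* of a class is the number of atoms of its weight in the clusters of the yes-experiment. A class of size $S$ has expected usage $u\le\beta C_0^2S/\theta\le S/2$. In both experiments, put $\mathrm{Poi}(S-u)$ atoms of its weight at independent uniform strings.
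- **Dust.** In the no-experiment only, add $\beta m$ times the uniform distribution.

The experiment outputs, in random order, a Poisson sample whose intensity is $\lambda$ times this measure.

▶ **Lemma 2.5.** *Let $\beta$ be a small enough constant and let $m$ be large. Suppose that, for every $\Lambda\ge\lambda m/2$, a procedure given $\mathrm{Poi}(\Lambda)$ samples $(\beta/20)$-tests $\mathcal P_m$ with error at most $0.34$. Then its acceptance probabilities in the two experiments differ by at least $1/4$.*

**Proof.** *The no-experiment.* By (E2), the total weight has mean $m(1+o(1))$. Its variance is $O(m/\lambda)=o(m^2)$, so it lies in $[m/2,2m]$ with probability $1-o(1)$. In that case the dust has mass at least $\beta/2$ after normalization.

A member of $\mathcal P_m$ has at most $\kappa m$ atoms. A uniform string is within distance $1/4$ of one of them with probability at most $\kappa me^{-n/8}\le1/2$. The normalized measure is thus at distance at least $\beta/16$ from $\mathcal P_m$, and the procedure accepts with probability at most $0.34+o(1)$.

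*The yes-experiment.* We turn the measure into a relabeling of $D^*$ in three steps.

First, Fact 1.6(3) and (E3) show that a class of size $S$ in a pool has usage above $S$ with probability at most
$$\exp(-\lambda S/C_0+\beta C_0\lambda S/\theta)\le e^{-\lambda S/(2C_0)}.$$
Since $\lambda S\ge\theta m^{0.1}$, with probability $1-o(1)$ this happens for no class. We can then identify the cluster atoms with distinct atoms of $D^*$ of the same rounded weights.

Second, replace the background by the unused atoms of $D^*$, placed at independent uniform strings. The law of the background samples is determined by the numbers of background atoms sampled exactly $j$ times, for $j\ge1$. Originally these numbers are independent Poisson variables, with means $m_j=\Omega\big(m(\lambda/2\kappa)^j/j!\big)$.

After the replacement, and given the clusters, Fact 1.7 shows that they are $O(\lambda)$-close to independent Poisson variables with means
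$$M_j=\sum_{x\text{ in }D^*}\Pr[\mathrm{Poi}(\lambda w_x)=j]-\sum_{x\text{ in a cluster}}\Pr[\mathrm{Poi}(\lambda w_x)=j],$$
where $w_x$ is the rounded weight. We have $\mathbb EM_j=m_j$ and $\operatorname{Var}M_j=O(\beta m/\lambda)\big((2\kappa\lambda)^j/j!\big)^2$. Consequently,
$$\mathbb E\sum_j\frac{(M_j-m_j)^2}{m_j}=O(\beta)\sum_{j\ge1}\frac{\lambda^{j-1}(2\kappa)^{3j}}{j!}=O(\beta).$$
By Fact 1.6(1), this step changes the output by $O(\sqrt\beta)+o(1)$ in total variation.

Third, undo the rounding. This moves $O(m)$ weights by at most $m^{-1/2}$ each, so by Fact 1.6(1) it changes the output by $O(\sqrt\lambda)=o(1)$.

By (E1), two atoms share a string with probability $O(m^2(m^{-3}+2^{-n}))=o(1)$. Otherwise, the output now consists of $\mathrm{Poi}(\lambda m)$ samples from a relabeling of $D^*$. The acceptance probability in the yes-experiment is therefore at least $0.66-O(\sqrt\beta)-o(1)$. ◀

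## 3 Lower bounds for flat properties

### 3.1 Non-adaptive testers (Proof of Theorem 1.3)

Choose $g=\Theta(\log\log m)$ so that the clusters of Lemma 2.3 have at most $2^g$ atoms. Put
$$h=\big\lceil\sqrt{(\log m)/g}\big\rceil,\qquad M=2^{g(h-1)},\qquad A=m^{2/h}.$$
Then $gh\le n$ and $MA=2^{O(\sqrt{\log m\log\log m})}$. It suffices to rule out a non-adaptive tester with
$$q\le\frac{\min\{m,\,m^{1-1/k}n\}}{MA\log^3m}.\tag{4}$$
By adding unqueried samples, we may assume that it takes $s=\max\{q,\lceil m^{0.6}\rceil\}$ samples. Let $\lambda=4s\ln m/m$. Then $\lambda\ge m^{-0.4}$ and $M\lambda=o(1/L)$.

**The embedding.** Given a cluster, name its atoms by a uniform injection into $\{0,1\}^g$. Choose $gh$ distinct coordinates uniformly at random, in $g$ groups of $h$. Replace the atom named $z$ by $M$ atoms, each of the *same* weight as the original. Their offsets are the $M$ strings supported on the chosen coordinates whose group parities spell $z$.

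Let $\bar\mu^b_{\mathsf{yes}},\bar\mu^b_{\mathsf{no}}$ be the images of $\mu^b_{\mathsf{yes}}/M$ and $\mu^b_{\mathsf{no}}/M$. All offsets in a cluster are distinct, so (E1) holds. Item 3 of Lemma 2.3, with $F=p_1$, gives (E2). Item 2 of that lemma gives (E3), because
$$\frac1M\big(e^{M\lambda|X|/C}-1\big)\le\frac\lambda C\,|X|\,e^{|X|/(CL)}.$$

**The procedure.** Give each received sample an independent uniform label in $[s]$, and run the tester on the first sample of each label. With $\mathrm{Poi}(\Lambda)$ samples, where $\Lambda\ge\lambda m/2$, some label is missing with probability at most $s/m^2$. Thus Lemma 2.5 applies if $\varepsilon_0\le\beta/20$. We contradict it by showing that, for every setting of the tester's coins, the acceptance probabilities differ by $o(1)$.

Fix the coins, and let $J_1,\dots,J_s$ be the query sets. Call a sample with label $i$ fine if $|J_i|>n/A$, and coarse otherwise. At most $qA/n$ labels are fine. The $M$ copies of an original atom of weight $w$ together emit coarse and fine samples at rates $\lambda_0w$ and $\lambda_1w$. By (4),
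$$\lambda_0+\lambda_1=M\lambda=o(1/L),\qquad\lambda_1\le\frac{4MAq\ln m}{mn}=o(m^{-1/k}).$$

Take views with respect to the original atoms, and regard each dust sample as a cluster with one sample. The views form Poisson processes of intensities $(\beta m/M)\,\mathbb E_bI_{\mathsf{yes}}$ and $(\beta m/M)\,\mathbb E_bI_{\mathsf{no}}$. By Lemma 2.4 and Fact 1.6(2), these processes are at total variation distance $O(m^{1-k}+m\lambda_1^k)=o(1)$.

**Simulating the answers.** It remains to generate the labels and query answers from the views, in the same way in both experiments. For each view, do the following.

- Draw the center, the $gh$ coordinates, and labels of the appropriate kinds.
- Name the blocks of $\pi$ by a uniform injection into $\{0,1\}^g$.
- Give each fine sample an independent uniform offset on the chosen coordinates whose parities spell the name of its block.
- Give each coarse sample an independent uniform offset on the chosen coordinates, with no constraint.

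The fine samples have exactly the correct joint law. The answers for a coarse sample also have the correct conditional law, unless its query set contains a whole group. Indeed, any $h-1$ bits of a uniform $h$-bit string of given parity are uniform.

The exception has probability at most $gA^{-h}=g/m^2$ per sample, and the expected number of samples is $O(m)$. A view with one sample produces a uniform string, so the dust is simulated correctly. The background is independent and has the same law in both experiments. The acceptance probabilities therefore differ by $o(1)$. ◀

### 3.2 Adaptive testers (Proof of Theorem 1.4)

First assume that $s\ge m^{0.6}$, and put $\lambda=1000s/m$. If the constant $c$ in the theorem is small, then Lemma 2.4 applies with $\lambda_0+\lambda_1=\lambda$. Our procedure runs the tester on the first $s$ samples received. By Chebyshev's inequality, too few arrive with probability at most $0.003$, so the procedure meets the error requirement of Lemma 2.5.

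**The embedding.** We add the same decoys to $\mu^b_{\mathsf{yes}}$ and $\mu^b_{\mathsf{no}}$: for each $j\ge1$, mass $\lambda2^{-j}$ on the cluster of $\lceil j/(\lambda b_1)\rceil$ atoms of weight $b_1$.

Fix $r$ disjoint blocks of $B=\lfloor n/r\rfloor$ coordinates. A *secret* is a string with a single $1$ in each block, placed uniformly, and zeros elsewhere. Give every atom an independent secret as its offset.

Condition (E1) holds because $B^r\ge m^3$, and the decoys do not affect (E2). The original clusters satisfy (E3) as in Section 3.1, with $M=1$. The decoys contribute at most $\lambda\sum_j2^{-j}e^{(j/b_1+1)/C_0}=O(\lambda)$ to it when $C_0$ is large.

**Coupling the experiments.** Again regard each dust sample as a cluster with one sample. Apply Lemma 2.4 with $(\lambda_0,\lambda_1)=(\lambda,0)$, together with Fact 1.6(2). Except with probability $o(1)$, we can pair the sampled clusters of the two experiments so that paired clusters have equally many samples. Condition on these numbers.

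The collision patterns $\pi$ of different clusters are conditionally independent. Apply Lemma 2.4 with $(\lambda_0,\lambda_1)=(0,\lambda)$. Since $m^{-k}\le\lambda^k$, the two measures on views with $j$ samples are at $\ell_1$ distance $O(\lambda^k4^{-j})$, for every $j\ge1$.

On the other hand, the $j$-th decoy has $\lambda W\in[j,j+1]$. It therefore gives these views mass $\Omega(\lambda2^{-j}/\sqrt j)$ on both sides. Hence the conditional laws of $\pi$ given $j$ are at total variation distance
$$O(\lambda^{2d}2^{-j}\sqrt j)\le C_1\lambda^{2d}/j.\tag{5}$$
Couple the patterns optimally, independently for each pair of clusters. Call a pair *mismatched* if its patterns differ.

Use the same centers, background and sample order in both experiments. For a cluster with $j$ samples, draw $j$ independent secrets, also shared by the experiments. The $t$-th block of its pattern, in order of least elements, receives the $t$-th secret.

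**Bounding the advantage.** Reveal to the tester the centers, the background, and the cluster of each sample. A cluster is *opened* as soon as one of the following happens:

- one of its samples is queried at a coordinate where one of its $j$ secrets has a $1$;
- its samples have received $\lceil B/2\rceil$ queries in total.

At that point, reveal its secrets and both patterns. Before a cluster is opened, all answers from it are bits of its center. The two runs thus agree until a mismatched cluster is opened.

Given the history, the patterns of an unopened cluster retain their original joint law and are independent of its secrets. In each block, the $1$ of each secret is uniform over the coordinates not yet queried in that cluster, of which there are more than $B/2$.

A query therefore opens the cluster by the first rule with probability at most $2j/B$. By (5), it does so with a mismatch with probability at most $2C_1\lambda^{2d}/B$. At most $2q/B$ clusters are opened by the second rule, and each is mismatched with conditional probability at most $C_1\lambda^{2d}$.

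The acceptance probabilities thus differ by at most $4C_1\lambda^{2d}q/B+o(1)$. Lemma 2.5 gives $q=\Omega((n/r)(m/s)^{2d})$.

Finally, suppose that $s<m^{0.6}$. Pad the tester to $\lceil m^{0.6}\rceil$ samples. The bound just proved gives $q=\Omega(nm^{0.8}/r)$, which contradicts $q\le sn$ for large $m$. ◀

## 4 Testing flat properties in the DoHO model

We now prove Theorem 1.5. In this section, constants may depend on $\mathcal P$ and $\varepsilon$. Put
$$\delta=\frac\varepsilon{10\kappa},\qquad H=\frac\kappa\delta,\qquad\zeta=\frac\delta{10H}.$$
Since $n\ge C\log m$, every ball of radius $\delta$ contains at least $2^{\lfloor\delta n\rfloor}\ge\kappa m$ strings.

Let $D$ be an arbitrary input distribution. A string in its support is *isolated* if the ball of radius $\delta$ around it has mass at most $H/m$. Write $\nu_{\mathrm{iso}}(\varphi)=\sum_{x\text{ isolated}}D(x)\varphi(w(x))$.

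### 4.1 A certificate of closeness

Partition $[\frac1{2\kappa},H]$ into finitely many intervals of length at most $\delta$. Let $\Phi$ be the following finite family of smooth, nonnegative, compactly supported functions:

- a function $\varphi_0$ that equals $1$ on $[0,\frac1{2\kappa}]$ and vanishes on $[\frac1\kappa,\infty)$;
- for each union $S$ of the intervals, a function $\varphi_S(w)=\psi_S(w)/w$, where $0\le\psi_S\le1$, $\psi_S=1$ on $S$, and $\psi_S=0$ at distance more than $\delta$ from $S$.

▶ **Lemma 4.1.** *If some $Q\in\mathcal P_m$ satisfies $\nu_{\mathrm{iso}}(\varphi)\le\nu_Q(\varphi)+10\zeta$ for all $\varphi\in\Phi$, then $D$ is within distance $\varepsilon$ of $\mathcal P_m$.*

**Proof.** The inequality for $\varphi_0$ shows that the isolated strings of weight below $\frac1{2\kappa}$ have mass at most $\delta$. Join every other isolated string to the atoms of $Q$ whose weight is within $2\delta$ of its own.

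For a set $X$ of these strings, let $S$ be the union of the intervals containing their weights. The inequality for $\varphi_S$ shows that $X$ has at least $|X|-10\zeta m$ neighbors. By the deficiency form of Hall's theorem, some matching covers all but $10\zeta m$ of the strings. In total, the unmatched isolated strings have mass at most $\delta+10\zeta H=2\delta$.

Let $Y$ be a maximal set of non-isolated support strings with pairwise distances above $2\delta$. Their $\delta$-balls are disjoint, so $|Y|\le m/H$. Move all non-isolated mass to nearest points of $Y$. This gives a distribution $D'$ with $\mathsf d_{\mathsf{EM}}(D,D')\le2\delta$.

Now relocate the atoms of $Q$. Put each matched atom on its partner. Put the other atoms on points $y\in Y$, for as long as this is possible without exceeding $D'(y)$. Put any leftover atoms anywhere, and call the result $Q'$.

If no atom is left over, then $\sum_x(Q'(x)-D'(x))_+\le2\kappa\delta$. Otherwise each $y\in Y$ falls short by at most $\kappa/m$, so
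$$\sum_x(D'(x)-Q'(x))_+\le2\kappa\delta+2\delta+\kappa/H.$$
In both cases $\mathsf d_{\mathsf{TV}}(D',Q')\le(2\kappa+3)\delta$.

Finally, move the relocated atoms one at a time to distinct strings, each by distance at most $\delta$. The result is a relabeling of $Q$ at distance at most $(2\kappa+6)\delta<\varepsilon$ from $D$. ◀

The bound on the number of levels lets us replace $\Phi$ by polynomials of degree $2d$.

▶ **Lemma 4.2.** *For large $m$, every $Q\in\mathcal P_m$ and $\varphi\in\Phi$ admit a polynomial $f=f_{Q,\varphi}$ of degree $2d$, with coefficients $O(1)$, such that*
$$f\ge\varphi,\qquad\nu_Q(f)\le\nu_Q(\varphi)+4\zeta,\qquad w^j=O(f(w))\quad(w\ge0,\ 0\le j\le2d).$$

**Proof.** Choose $a_1,\dots,a_d\in[1/\kappa,\kappa]$ to minimize $\nu_Q(P)$, where $P(w)=\prod_i(w-a_i)^2$. This minimum tends to $0$ as $m\to\infty$, uniformly in $Q$. Otherwise we could take a sequence on which it is bounded away from $0$ and the profiles converge. The limit has at most $d$ support points, and using them as the $a_i$ gives a contradiction.

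Let $g$ be the polynomial of degree less than $d$ that interpolates $\varphi$ at $a_1,\dots,a_d$, counted with multiplicity. Divided differences are bounded by derivatives of $\varphi$, so $g$ has coefficients $O(1)$. The remainder formula gives $|\varphi-g|=O(\sqrt P)\le\zeta+KP$ for a constant $K\ge1$.

Put $f=g+2(\zeta+KP)$. Then
$$\varphi+(\zeta+KP)\le f\le\varphi+3(\zeta+KP).$$
The claims follow from $\nu_Q(P)=o(1)$ and $\zeta+P(w)=\Omega(1+w^{2d})$. ◀

### 4.2 The tester

Let $T,B,\Lambda$ be constants chosen below, and let $\lambda=s/m$. Let $\ell\ge0$ be the largest integer such that $\rho=2^{-\ell}$ satisfies $\rho m\lambda^k\ge\Lambda$. It exists if the constant $C$ in Theorem 1.5 is large enough.

**Algorithm 1** Testing a flat property with $d$ levels.

1. Perform $T$ independent runs of the following steps.
   - Draw $\ell$ blocks, each of $B$ independent uniform coordinates. Draw independent uniform functions $h_i:\{0,1\}^{iB}\to\{0,1\}$ for $i\in[\ell]$. Let $R$ be the set of strings $x$ such that, for every $i$, the function $h_i$ maps the restriction of $x$ to the first $i$ blocks to $1$.
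   - Draw $\mathrm{Poi}(s)$ samples. Query each one block by block, and discard it as soon as some $h_i$ returns $0$. Read the samples in $R$ in full.
   - Let $N_j$ be the number of strings in $R$ seen exactly $j$ times. For $f=\sum_{j=0}^{2d}f_jw^j$, define
   $$Z(f)=\frac1{\rho m}\sum_{j=0}^{2d}f_j\,\frac{(j+1)!\,N_{j+1}}{\lambda^{j+1}}.$$
2. Accept if there is a $Q\in\mathcal P_m$ such that, for every $\varphi\in\Phi$, some run has $Z(f_{Q,\varphi})\le\nu_Q(\varphi)+6\zeta$. Otherwise reject.

Each string lies in $R$ with probability $\rho$, and deciding this takes at most $2B$ queries in expectation. Since $\rho s<2\Lambda(m/s)^{2d}$, a run makes at most $2Bs+\rho sn=O(s+n(m/s)^{2d})$ queries in expectation. We stop and reject if the total number of samples or of queries exceeds 100 times its bound in expectation. This adds at most $0.02$ to the error.

The conditional mean of $Z(f)$ given $R$ is
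$$z(f)=\frac1\rho\sum_{x\in R}D(x)f(w(x))e^{-\lambda w(x)}.$$

▶ **Lemma 4.3.** *Fix $\xi>0$, and let $B$ and $\Lambda$ be large enough constants. For every $D$, with probability at least $1-\xi$, a run satisfies*
$$|Z(f)-z(f)|\le\xi(1+z(f))\qquad\text{and}\qquad z(f)\ge e^{-\lambda H}(\nu_{\mathrm{iso}}(\varphi)-\xi)$$
*simultaneously for all $f=f_{Q,\varphi}$.*

**Proof.** Given $R$, each $N_j$ is a sum of independent indicators. Hence $\operatorname{Var}[Z(w^j)\mid R]\le k!\,z(w^j)/\Lambda$ for $0\le j\le2d$. By Chebyshev's inequality, with probability $1-O(\Lambda^{-1/2})$,
$$|Z(w^j)-z(w^j)|\le\Lambda^{-1/4}(1+z(w^j))\qquad(0\le j\le2d).$$
By Lemma 4.2, $f$ has bounded coefficients and $z(w^j)=O(z(f))$. This gives the first inequality.

For the second, let $\gamma=e^{-\delta B}\le1/4$. If $x$ and $y$ agree on exactly $t$ leading blocks, then both lie in $R$ with conditional probability $\rho^22^t$. If their distance exceeds $\delta$, then $\Pr[t\ge i]\le\gamma^i$, and so
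$$\Pr[x,y\in R]\le\rho^2\Big(1+\sum_{i\ge1}2^{i-1}\gamma^i\Big)\le\rho^2(1+2\gamma).$$
For closer pairs we use $\Pr[x,y\in R]\le\rho$.

Let $V_\varphi=\rho^{-1}\sum D(x)\varphi(w(x))$, where the sum is over the isolated $x\in R$. Its mean is $\nu_{\mathrm{iso}}(\varphi)$. By the definition of isolation,
$$\operatorname{Var}V_\varphi\le\|\varphi\|_\infty^2\Big(2\gamma+\frac H{\rho m}\Big)\le\|\varphi\|_\infty^2\Big(2\gamma+\frac H\Lambda\Big).$$
Since $\Phi$ is finite, with probability at least $1-\xi/2$ we have $V_\varphi\ge\nu_{\mathrm{iso}}(\varphi)-\xi$ for all $\varphi$. Finally, $z(f)\ge e^{-\lambda H}V_\varphi$, because $f\ge\varphi\ge0$ and isolated strings have weight at most $H$. ◀

**Proof of Theorem 1.5.** We choose $T$ first, as described below. We then take $\xi\le1/(100T)$ small in terms of $\zeta$ and $\Phi$. Next come $B$ and $\Lambda$, from Lemma 4.3, and finally $C$, which makes $\lambda\le1/C$ small. With probability at least $0.99$, all runs satisfy the conclusion of Lemma 4.3.

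- *Completeness:* Let $D\in\mathcal P_m$ and $f=f_{D,\varphi}$. Then $z(f)\ge0$ and $\mathbb Ez(f)\le\nu_D(f)\le\nu_D(\varphi)+4\zeta$. By Markov's inequality, a run has $z(f)\le\nu_D(\varphi)+5\zeta$ with probability at least $\zeta/(\|\varphi\|_\infty+5\zeta)$. Choose $T$ so that, with probability at least $0.99$, every $\varphi\in\Phi$ has such a run. In that run, Lemma 4.3 gives $Z(f)\le\nu_D(\varphi)+6\zeta$. The tester then accepts, with $Q=D$.

- *Soundness:* Suppose that all runs satisfy Lemma 4.3 and the tester accepts because of $Q$. For each $\varphi$, some run has $Z(f_{Q,\varphi})\le\nu_Q(\varphi)+6\zeta$, and hence $z(f_{Q,\varphi})\le\nu_Q(\varphi)+7\zeta$. It follows that
$$\nu_{\mathrm{iso}}(\varphi)\le e^{\lambda H}(\nu_Q(\varphi)+7\zeta)+\xi\le\nu_Q(\varphi)+10\zeta.$$
By Lemma 4.1, $D$ is not $\varepsilon$-far from $\mathcal P_m$.

Including the cutoff, the error probability is at most $0.04$. ◀

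### 4.3 Putting it together: proof of Theorem 1.2

In the stated range, $r=O(1)$.

*Samples.* The upper bound is Theorem 1.5 with $s=Cm^{1-1/k}$. For the lower bound, Theorem 1.4 and $q\le sn$ show that either $s>cm/\log m$ or $s^k\ge cm^{2d}/r$. If there are infinitely many levels, this argument applies for every $d$, with $r\le\lceil\log m\rceil$. That proves the last assertion of the theorem.

*Queries.* Let $s^*=m^{1-1/k}n^{1/k}$. Then $n(m/s^*)^{2d}=s^*$ and $Cm^{1-1/k}\le s^*\le m/\log m$. Theorem 1.5 thus gives $O(s^*)$ queries. Conversely, since $s\le q$, Theorem 1.4 gives either $q>cm/\log m$ or $q^k\ge cm^{2d}n/r$. In both cases $q=\Omega(s^*)$.

*Non-adaptive queries.* The lower bound is Theorem 1.3. Reading $O(m^{1-1/k})$ samples in full gives the upper bound $O(m^{1-1/k}n)$.

For the other upper bound, let $\overline{\mathcal P}_m$ consist of all images of members of $\mathcal P_m$ under maps $\{0,1\}^n\to\{0,1\}^n$. Its members have at most $\kappa m$ atoms. It is therefore testable in total variation distance with $O(m)$ samples, by learning a candidate and checking it on fresh samples.

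By Fact 1.8, $\overline{\mathcal P}_m$ has a non-adaptive $(\varepsilon/2)$-tester with $\widetilde O(m)$ queries. It contains $\mathcal P_m$, and separating merged atoms as in Lemma 4.1 shows that each of its members is $\delta$-close to $\mathcal P_m$. The same algorithm is therefore an $\varepsilon$-tester for $\mathcal P_m$. ◀

## 5 Conclusion and open problems

For flat properties and small constant $\varepsilon$, the number of levels determines the sample exponent and both query exponents. In the range of Theorem 1.2, an adaptive tester pays a factor $n^{1/k}$ over the sample complexity. A non-adaptive tester must essentially either pay the full factor $n$ or make about $m$ queries. Three questions remain.

- **(i)** Can the factor $2^{O(\sqrt{\log m\log\log m})}$ in Theorem 1.3 be made polylogarithmic for every $d$?
- **(ii)** What is the optimal dependence on $\varepsilon$, and what happens when $d$ grows with $m$?
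- **(iii)** Is there a similar classification for properties whose members have probabilities on several polynomially separated scales?
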